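# Learning with Attribute Costs for Every Function, with Optimal Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner evaluates a known Boolean function on a stream of examples and pays for each attribute it observes. For a clause on $n$ attributes and an unknown distribution, Kaplan, Kushilevitz and Mansour bound the cost by $4+\epsilon$ times the optimum plus an overhead. Their overhead is $O(n^2)$ times the cost of the optimum on $O(n^4)$ examples. We extend this theorem to every function and every class of $N$ evaluation strategies, and determine the overhead that is needed. For fixed accuracy and confidence we obtain the following.

**Distributional online:** Any offline $\alpha$-approximation yields a learner with ratio $(1+\epsilon)\alpha$. For a clause this gives, in polynomial time, ratio $4+\epsilon$ and an overhead of $O(n)$ times the cost of the optimum on $O(n\log^2 n)$ examples. With polynomially many examples in the overhead, it gives ratio $4$. Halfspaces and symmetric functions get a constant ratio against the best fixed order.

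**Adversarial online:** If time polynomial in $N$ is allowed, ratio $1+\epsilon$ is achievable for every function, against an adaptive adversary. The overhead is $O(n)$ times the cost of the benchmark on $O(\log(nN))$ examples.

**Lower bounds:** The last overhead is optimal up to a constant factor. The overhead for clauses is optimal up to a factor of $O(\log^2 n)$.

## 1 Introduction

When attributes have prices, finding a cheap way to evaluate a function has a price of its own. Consider a hypothetical laboratory that applies a fixed diagnostic rule to a new population of patients. The rule is known, but the correlations among the test outcomes are not, and they determine which tests should be run first. The laboratory could run every test on its first patients. However, one test may cost a million times more than the others, and a well-informed laboratory might never need it. We would like the price of learning to be comparable to what the well-informed laboratory spends on a few patients.

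Kaplan, Kushilevitz and Mansour [13] proved a guarantee of this kind when the rule is a clause, that is, when one positive test settles the diagnosis. Their learner imitates a greedy covering algorithm, so it is tied to clauses and to the ratio 4. A rule may instead be a weighted score or an arbitrary formula, and the next test may depend on the outcomes so far. We show that none of this is an obstacle to learning.

### 1.1 Our Model and Notation

There are $n\ge2$ attributes with known costs $0<c_1\le\dots\le c_n$, and a known nonconstant function $f:\{0,1\}^n\to\{0,1\}$. A set of attributes is a *certificate* for $x$ if its values in $x$ determine $f(x)$. The learner receives examples $s=(x^1,\dots,x^T)$ one at a time and must observe a certificate for each. It sees only the attributes it pays for, and it may observe more than a certificate. Its total cost is $\mathrm{paid}(s)$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

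A *strategy* is a decision tree that observes a certificate on every input. We compare the learner to a class $\Pi$ of $N$ strategies. A *plain order* follows a permutation of the attributes until it has a certificate. A *leveled tree* [13] also skips attributes that have lost their influence on $f$. For both classes, $\log N=O(n\log n)$. For the class of all strategies with at most $k$ nodes, $\log N=O(k\log n)$. Given a distribution $D$, let $\mathrm{OPT}_D$ be a strategy of least expected cost in $\Pi$.

Let $\mathrm{cost}(\pi,x)$ be the total cost of the attributes that $\pi$ observes on $x$, and let $\mathrm{peak}(\pi,x)$ be the cost of the most expensive one. Write $\mathrm{cost}(\pi,s)=\sum_t\mathrm{cost}(\pi,x^t)$. Let $\mathrm{top}_m(\pi,s)$ be the sum of the $m$ largest values $\mathrm{peak}(\pi,x^t)$, or of all of them if $T<m$. Our guarantees have the form

$$\mathrm{paid}(s)\le\rho\cdot\mathrm{cost}(\pi,s)+C\cdot\mathrm{top}_m(\pi,s),\tag{1}$$

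where $C$ and $m$ depend on neither $T$ nor the costs. We call $\rho$ the *ratio* and the last term the *overhead*. Note that $\mathrm{top}_m(\pi,s)$ is at most the cost of $\pi$ on $m$ of the examples.

Let Sort be the plain order $1,\dots,n$. It stops no later than the largest index that $\pi$ observes. Hence, as in [13, Theorem 3.2], every strategy $\pi$ satisfies

$$\mathrm{cost}(\mathrm{Sort},x)\le n\cdot\mathrm{peak}(\pi,x).\tag{2}$$

A *prefix* is a set $A=\{1,\dots,j\}$, and $H$ always denotes its total cost. An *$A$-procedure* is a decision tree over $A$ that stops only when it has a certificate or has observed all of $A$. The $A$-procedure $\pi^A$ follows $\pi$, except that if $\pi$ asks for an attribute outside $A$, it observes the rest of $A$ and stops. Denote its cost by $\mathrm{cost}_A(\pi,x)$. This equals $\mathrm{cost}(\pi,x)$ if $\pi$ stays in $A$, and $H$ otherwise. It depends only on the values of $x$ in $A$.

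### 1.2 Our Results

For fixed accuracy and confidence, the main theorem of [13] (Theorem 4.2 there) bounds the cost of evaluating a clause on i.i.d. examples by

$$(4+\epsilon)\,T\,E_D[\mathrm{cost}(\mathrm{OPT}_D,x)]+O(n^2)\cdot\mathrm{cost}(\mathrm{OPT}_D,s'),$$

where $s'$ consists of $O(n^4)$ examples. For fixed $\epsilon$ and $\delta$, our results are these.

1. **Unknown distribution (Theorem 4.1).** For every $f$ and $\Pi$, an offline $\alpha$-approximation gives a learner with ratio $(1+\epsilon)\alpha$. For clauses the learner runs in polynomial time, with $C=O(n)$ and $m=O(n\log^2n)$. If $\mathrm{OPT}_D$ never pays more than one unit per example, the overhead bound therefore falls from $O(n^6)$ to $O(n^2\log^2n)$. We also obtain ratio $4$ with no $\epsilon$, and polynomial-time learners for halfspaces, symmetric functions, and functions with a small CNF and DNF.

2. **Adversarial examples (Theorem 3.1).** For every $f$ and $\Pi$, guarantee (1) holds for all $\pi\in\Pi$ with $\rho=1+\epsilon$, $C=O(n)$ and $m=O(\log(nN))$. This learner keeps a weight for each strategy.

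3. **Lower bounds (Section 5).** Any constant ratio requires $Cm=\Omega(n\log N)$ in general, even for i.i.d. examples. For a clause and plain orders it requires $C=\Omega(n)$ and $Cm=\Omega(n^2)$.

There are two differences from [13] to keep in mind. Our overhead charges the examples with the largest peaks, whereas their $s'$ is determined by the run. Also, unlike their algorithm GL, our learners are randomized and sometimes continue after finding a certificate. We do not claim an optimal dependence on $\epsilon$.

### 1.3 Related work

Ordering the attributes of a clause is the Min-Sum Set Cover problem. Feige, Lovász and Tetali [6] analyzed the greedy 4-approximation and showed that any smaller constant is NP-hard to achieve. Online versions were studied by Streeter and Golovin [17], Fotakis et al. [7], and Gergatsouli and Tzamos [9]. Ratio 4 is attained in [17, 9], with additive terms that grow with $T$. The additive term of our ratio-4 learner is bounded independently of $T$.

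For independent attributes, Agarwal et al. [1] obtain regret $\tilde O(\sqrt T)$ for clauses, and Harada, Kawase and Sumita [11] do so for all Boolean functions. These bounds scale with the costs. Chen and Al Kontar [5] allow correlated tests in a related reward model, and obtain regret $\tilde O(n|\mathrm{supp}\,D|^{1/3}T^{2/3})$. Label-efficient prediction [4], applied directly to $\Pi$, gives regret of order $(\sum_ic_i)T^{2/3}\log^{1/3}N$. Kakade, Kalai and Ligett [12] turn approximation algorithms into online algorithms for linear objectives. None of these gives a guarantee of the form (1).

Several of our tools are borrowed. The idea of postponing expensive attributes is from [13]. Interleaving procedures is the subject of [16, 18], and restarting with growing budgets goes back to Luby, Sinclair and Zuckerman [15]. We use Hedge [8] with importance-weighted losses, as in [4]. Sampling examples in proportion to their current cost is in the spirit of sensitivity sampling [14]. Our contribution is to combine these so that every loss that has to be estimated is at most $O(1/\epsilon)$ times what the learner already expects to pay on that example. This is what makes the overhead linear in $n$.

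Our offline results refine the histogram argument of [6] and adapt the rounding of Bansal, Gupta and Krishnaswamy [2]. Ghuge, Moondra and Singh [10] use related linear programs for matroid and $k$-of-$n$ functions with uniform costs.

**Organization:** Section 2 gives the offline algorithms. Section 3 reduces the online problem to a fixed prefix and treats adversarial examples. Section 4 proves the main theorem, and Section 5 the lower bounds. Appendix A contains the concentration bound we use.

## 2 Offline Computation

An *offline $\alpha$-approximation* for $\Pi$, where $\alpha\ge1$, receives a prefix $A$ and a list of assignments to $A$ with positive weights. It returns $\pi\in\Pi$ whose weighted sum of $\mathrm{cost}_A$ is, in expectation, at most $\alpha$ times the minimum over $\Pi$. Exhaustive search gives $\alpha=1$. For permutations, the prefix adds no difficulty.

**Lemma 2.1.** *Let $\Pi$ be the plain orders or the leveled trees. An algorithm that $\alpha$-approximates the best member of $\Pi$ on weighted complete examples, for arbitrary costs, yields an offline $\alpha$-approximation.*

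*Proof.* Discard the assignments for which $A$ is not a certificate, since on them $\mathrm{cost}_A$ equals $H$ for every strategy. Complete the others with zeros, change the cost of each attribute outside $A$ to $H$, and run the algorithm.

In this instance every strategy costs at least its $\mathrm{cost}_A$. Conversely, given $\pi$, move the attributes outside $A$ to the end of its permutation. The resulting strategy stops within $A$, so it pays at most $H$. Whenever $\pi$ stays in $A$, the two make the same observations. Thus the optimum of the new instance is at most the optimum for $\mathrm{cost}_A$. □

For a clause, Greedy repeatedly picks the attribute that covers the most uncovered probability per unit of cost. We need the fact that its ratio is slightly below 4.

**Theorem 2.2.** *For a clause, any costs and any distribution, Greedy is a $(4-\frac1{2n})$-approximation to the best plain order.*

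*Proof.* After dropping irrelevant attributes and renaming literals, $f=x_1\vee\dots\vee x_n$. The zero input costs the same under all orders, so we may condition on $f=1$.

Let $r_k$ be the probability left uncovered by the first $k$ greedy attributes, for $k$ up to the first index with $r_k=0$. Let $\Delta_k=r_{k-1}-r_k$, and let $g_k$ be the cost of the $k$th greedy attribute. Greedy pays $G=\sum_kg_kr_{k-1}$.

Let $\tau(y)$ be the cost of the shortest initial segment of the optimal order that leaves probability at most $y$ uncovered. The optimal cost is $V=\int_0^1\tau(y)\,dy$. An attribute of cost $c$ covers at most $c\Delta_k/g_k$ of the mass left after $k-1$ greedy steps. Therefore $\tau(y)\ge(r_{k-1}-y)g_k/\Delta_k$. Integrating over $[r_k/2,r_{k-1}/2]$ and summing over $k$ gives

$$V\ge\frac G4+\frac18\sum_kg_k\Delta_k .$$

The last sum is the expected cost of the attribute at which Greedy stops. That attribute alone is a certificate, so Sort pays at most $n$ times its cost. Hence the sum is at least $V/n$, and $G\le4(1-\frac1{8n})V$. □

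### 2.1 Halfspaces, symmetric functions, and small CNF and DNF

Say that $f$ *has $r$ covering constraints* if, for each $x$, we can compute in polynomial time at most $r$ inequalities $\sum_{i\in S}a_i\ge b$, with $a_i\ge0$, that together characterize the certificates $S$ for $x$.

- A halfspace $\sum_iv_ix_i\ge\theta$ with integer coefficients has one. If $f(x)=1$, take $a_i=v_ix_i-\min(v_i,0)$ and $b=\theta-\sum_i\min(v_i,0)$. Otherwise use the complementary halfspace.
- A symmetric function has two. Let $[l,u]$ be the maximal interval of Hamming weights, containing that of $x$, on which $f$ is constant. A certificate is a set with at least $l$ ones and at least $n-u$ zeros.
- A function given by both a CNF with $r$ clauses and a DNF with $r$ terms has $r$. A certificate satisfies a literal in every nontrivial clause if $f(x)=1$, and falsifies a literal in every nontrivial term otherwise.

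**Theorem 2.3.** *If $f$ has $r$ covering constraints, the best plain order on weighted examples, with arbitrary costs, has a randomized polynomial-time $O(\log2r)$-approximation.*

*Proof.* Scale the least cost to 1, and let $J$ be least with $2^J\ge\sum_ic_i$. We use variables $y_{ij},z_{xj}\in[0,1]$ for $0\le j\le J$, with $z_{xj}$ nondecreasing in $j$ and $z_{xJ}=1$. We require $\sum_ic_iy_{ij}\le2^j$. For each constraint $(a,b)$ of $x$ and each $S$ with $b_S=b-\sum_{i\in S}a_i>0$, we also require

$$\sum_{i\notin S}\min(a_i,b_S)\,y_{ij}\ge b_S\,z_{xj}.\tag{3}$$

The objective is the weighted sum of $v_x=1+\sum_j2^j(1-z_{xj})$.

Given an order $\pi$, let $y_{\cdot j}$ indicate its longest initial segment of cost at most $2^j$, and let $z_{xj}$ indicate that this segment is a certificate for $x$. This solution is feasible and has $v_x\le2\,\mathrm{cost}(\pi,x)$.

Put $\kappa=4(1+\ln4r)$ and $S_j=\{i:\kappa y_{ij}\ge1\}$. As in [3], run the ellipsoid method, testing (3) only for the sets $S_j$ of the current point. In polynomial time it finds a point that passes these tests and whose value is at most the optimum of the full program.

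For $j<J$, form block $j$ by including each attribute $i$ independently with probability $\min(1,\kappa y_{ij})$. Block $J$ contains all attributes. Output the concatenation of the blocks, with repetitions removed.

Suppose $j<J$ and $z_{xj}\ge1/2$, and take a constraint of $x$ that $S=S_j$ does not satisfy. Let $Z$ be the sum of $\min(a_i,b_S)/b_S$ over the attributes of block $j$ outside $S$. It is a sum of independent variables in $[0,1]$, and $E[Z]\ge\kappa/2$ by (3). The block violates the constraint with probability at most

$$\Pr[Z<1]\le e\cdot E[e^{-Z}]\le e^{1-\kappa/4}=\frac1{4r}.$$

So block $j$ is a certificate with probability at least $3/4$.

Let $k$ be least with $z_{xk}\ge1/2$, so that $v_x\ge2^{k-1}$. The blocks are independent, and block $j$ has expected cost at most $\kappa2^j$. The expected cost on $x$ is therefore at most $\kappa2^k+\sum_{i\ge0}\kappa2^{k+i}4^{-i}\le6\kappa v_x$. The ratio is at most $12\kappa$. □

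## 3 Adversarial Online

Here the adversary chooses $x^t$ knowing the entire past, but not the coins that the learner will use on $x^t$.

**Theorem 3.1.** *For every $f$, costs and $\Pi$, there is a learner such that, with probability at least $1-\delta$, for all $T$ and all $\pi\in\Pi$,*

$$\mathrm{paid}(s)\le(1+\epsilon)\,\mathrm{cost}(\pi,s)+O(n)\cdot\mathrm{top}_m(\pi,s),\qquad m=O\!\left(\epsilon^{-4}\log\frac{nN}\delta\right).$$

We first remove the dependence on the magnitude of the costs. This step is used again in Section 4.

### 3.1 Reduction to a fixed prefix: Grow

An *inner learner* is given a prefix $A$ and observes only attributes in $A$. On each example it must find a certificate or observe all of $A$. We say that a run is *$(\rho,M)$-good for $\pi$* if, for every $\tau$, its cost on its first $\tau$ examples is at most

$$\rho\sum_{t\le\tau}\mathrm{cost}_A(\pi,x^t)+MH.\tag{4}$$

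Fix $\eta\in(0,1]$ and put $m=\lceil4M/\eta\rceil$. Algorithm Grow keeps the total $W_t$ that it has paid before example $t$. It rounds $W_t/m$ down to an integer power of two, and lets $A_t$ be the longest prefix whose cost is at most that number. If $W_t=0$, then $A_t$ is empty.

A *phase* is a maximal interval in which $A_t$ is constant. Each phase with a nonempty prefix runs a fresh inner learner, and there are at most $n$ such phases. If $A_t$ is not a certificate for $x^t$, Grow *completes* the example by observing the remaining attributes in increasing order until it has one. For the empty prefix, (4) holds trivially.

**Lemma 3.2.** *If the run in every phase is $(\rho,M)$-good for $\pi$, then for every $T$,*

$$\mathrm{paid}(s)\le(1+\eta)\big(\rho\,\mathrm{cost}(\pi,s)+(\rho+4)\,n\,\mathrm{top}_m(\pi,s)\big).$$

*Proof.* Write $W=\mathrm{paid}(s)$ and $P=\mathrm{top}_m(\pi,s)$. Let $\lambda$ be the $m$th largest peak of $\pi$ on $s$, or zero if $T<m$. Then $m\lambda\le P$. We use three facts.

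(a) If $i\notin A_t$, then $nc_i\ge c_1+\dots+c_i>W_t/(2m)$.

(b) Distinct phases begin at distinct powers of two, each at most $W/m$. So their values of $H$ sum to at most $2W/m$.

(c) An example is completed only if $\pi$ leaves $A_t$ on it. Grow then pays exactly what Sort pays, which is at most $n\,\mathrm{peak}(\pi,x^t)$ by (2).

Call a phase *early* if some attribute outside its prefix costs at most $\lambda$. The early phases come first. If there are any, let $t\le T$ be the last time in an early phase. By (a), $W_t<2mn\lambda\le2nP$. In that phase $H\le n\lambda$, so by (c) example $t$ costs at most $nP$. The early phases thus cost at most $3nP$.

In a later phase, $\pi$ leaves the prefix only on examples whose peak exceeds $\lambda$. There are fewer than $m$ of these in $s$, so their peaks sum to at most $P$. On each of them, both $\mathrm{cost}_A(\pi,x^t)=H$ and the cost of completion are at most $n$ times the peak. On all other examples of these phases, $\mathrm{cost}_A$ equals $\mathrm{cost}$. Summing (4) and using (b),

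$$W\le3nP+\rho\,\mathrm{cost}(\pi,s)+(\rho+1)nP+2MW/m .$$

The last term is at most $\eta W/2$, and $1/(1-\eta/2)\le1+\eta$. □

### 3.2 The inner learner Race

Let $\eta=\epsilon/16$ and $u_j=2^jc_1$. Race keeps a distribution $w$ on $\Pi$, initially uniform. On each example $x$ it draws a *leader* and *challengers* $0,1,2,\dots$ independently from $w$, and runs their $A$-procedures in stages. Each procedure counts its own cost as if it ran alone.

In stage $j=0,1,\dots$, the leader advances as far as it can within a total cost of $u_j$. If it has not stopped, challenger $j$ runs as far as it can within a cost of $\eta u_j$. The race ends when any procedure stops.

Let $X$ be the leader's $\mathrm{cost}_A$, and let $J$ be the first $j$ for which challenger $j$ has $\mathrm{cost}_A$ at most $\eta u_j$. Put $R=\min(X,u_J)$. Then $0<R\le H$, and $R$ is known when the race ends. Let $a=E[R\mid w,x]$, and define

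$$\ell(\pi)=\min\{\mathrm{cost}_A(\pi,x),\ 16a/\eta\}.$$

After the race, with probability $\eta R/H$, the learner observes the rest of $A$. In that case it can compute $a$ and $\ell$, and it sets $\hat\ell=H\ell/(\eta a)$. Otherwise it sets $\hat\ell=0$. Thus $E[\hat\ell\mid w,x]=\ell$ and $0\le\hat\ell\le B$, where $B=16H/\eta^2$. Finally, it multiplies each $w(\pi)$ by $e^{-\eta\hat\ell(\pi)/B}$ and normalizes.

### 3.3 The analysis of Race

The challengers allow us to pay for the race using only the truncated losses $\ell$.

**Lemma 3.3.** *The race costs at most $(1+2\eta)R$, and $a\le\langle w,\ell\rangle$.*

*Proof.* The leader spends at most $R$. Challenger $j$ runs only if $j\le J$ and $u_j<X$. So the challengers together spend at most $2\eta R$.

Let $\theta$ be least with $\Pr[X\le\theta]\ge3/4$. Then $\Pr[X\ge\theta]\ge1/4$ and $\theta\ge c_1$. Let $k$ be least with $\eta u_k\ge\theta$, so that $u_k\le2\theta/\eta$. Each challenger from $k$ on fits within its budget with probability at least $3/4$. Hence

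$$E[u_J]\le u_k\sum_{i\ge0}2^i4^{-i}\le4\theta/\eta.$$

Since $J$ is independent of $X$, concavity gives $a\le E[\min(X,4\theta/\eta)]$. If $\theta\le4a$, the right side is at most $\langle w,\ell\rangle$. If $\theta>4a$, then $\langle w,\ell\rangle\ge\frac14\min(\theta,16a/\eta)\ge a$. □

*Proof of Theorem 3.1.* Consider one phase, and let all sums run over its first $\tau$ examples. By (5) in Appendix A, step $t$ multiplies the total unnormalized weight by at most $\exp\big(-\frac{\eta}{(1+\eta)B}\langle w_t,\hat\ell_t\rangle\big)$. The total weight is at least that of $\pi$, so

$$\sum\langle w_t,\hat\ell_t\rangle\le(1+\eta)\Big(\sum\hat\ell_t(\pi)+\frac B\eta\ln N\Big).$$

The payment on example $t$ is at most $H$. By Lemma 3.3 its conditional mean, including the extra observations, is at most $(1+3\eta)a_t\le(1+3\eta)\langle w_t,\ell_t\rangle$.

Put $\Lambda=\ln(3nN/\delta)$. By Lemma A.1 and a union bound, with probability at least $1-\delta/n$ the following hold for all $\tau$ and $\pi$:

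$$\begin{aligned}
\text{payment}&\le(1+\eta)(1+3\eta)\sum\langle w_t,\ell_t\rangle+H\Lambda/\eta,\\
\sum\langle w_t,\ell_t\rangle&\le(1+\eta)\sum\langle w_t,\hat\ell_t\rangle+2B\Lambda/\eta,\\
\sum\hat\ell_t(\pi)&\le(1+\eta)\sum\mathrm{cost}_A(\pi,x^t)+B\Lambda/\eta .
\end{aligned}$$

So the run is $\big((1+\eta)^7,O(\Lambda/\eta^3)\big)$-good for every $\pi$. Take a union bound over the phases and apply Lemma 3.2. The resulting ratio is $(1+\eta)^8\le1+\epsilon$. □

## 4 Online Distribution Model: Unknown distribution

Now the examples are drawn independently from an arbitrary unknown distribution $D$. In this setting an offline algorithm can replace the weights on $\Pi$. We state the main theorem and its consequences first.

**Theorem 4.1.** *For every $f$, costs and $\Pi$, an offline $\alpha$-approximation yields a learner with the following guarantee. For every $D$, with probability at least $1-\delta$, for all $T$,*

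$$\mathrm{paid}(s)\le(1+\epsilon)\,\alpha\cdot\min\Big\{\mathrm{cost}(\mathrm{OPT}_D,s),\ T\,E_D[\mathrm{cost}(\mathrm{OPT}_D,x)]\Big\}+O(\alpha n)\cdot\mathrm{top}_m(\mathrm{OPT}_D,s),$$

*where $m=O\big(\alpha\,\epsilon^{-5}\log\frac n\delta\,\log\frac{nN}{\epsilon\delta}\big)$.*

*Suppose also that running the offline algorithm, simulating a strategy and recognizing a certificate take polynomial time. Then the time spent on example $t$ is polynomial in the input size, $\log N$, $1/\epsilon$, $\log(1/\delta)$ and $\log t$.*

**Corollary 4.2.** *Fix $\epsilon$ and $\delta$, and let $\Pi$ be the plain orders. Polynomial-time learners achieve the following, for arbitrary costs and distributions.*

| Function | Ratio | $C$ | $m$ |
|---|---|---|---|
| Clause | $4+\epsilon$ | $O(n)$ | $O(n\log^2n)$ |
| Clause | $4$ | $O(n)$ | $O(n^6\log^2n)$ |
| Halfspace or symmetric function | $O(1)$ | $O(n)$ | $O(n\log^2n)$ |
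| CNF and DNF of size $r$ | $O(\log2r)$ | $O(n\log2r)$ | $O(n\log^2n\log2r)$ |

*Proof.* Combine Theorem 4.1 with Lemma 2.1 and Theorems 2.2 and 2.3. Certificates are recognized by testing the covering constraints. For the first row use accuracy $\epsilon/4$. For the second use accuracy $\frac1{8n}$, noting that $(1+\frac1{8n})(4-\frac1{2n})<4$. □

### 4.1 The inner learner Refine

The learner is Grow with a new inner learner, Refine. Refine maintains an $A$-procedure $\sigma$, initially $\mathrm{Sort}^A$. We write $\sigma(x)\in(0,H]$ for its cost on $x$.

A strategy that is cheap on a small sample may be very expensive on rare examples. We guard against this by keeping the old procedure running slowly alongside the new one.

The *merge* of $\pi$ and $\sigma$ simulates $\pi^A$ and $\sigma$ separately. Each request of $\pi^A$ is stamped with the total cost of its requests up to and including that one. Each request of $\sigma$ is stamped with the corresponding total divided by $\eta$. The merge serves requests in order of their stamps, breaking ties for $\pi^A$, and stops as soon as either procedure stops.

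The merge is an $A$-procedure. All requests it serves have stamps at most $u=\min\{\mathrm{cost}_A(\pi,x),\sigma(x)/\eta\}$. So it costs at most $(1+\eta)u=\sigma(x)g_\pi(x)$, where

$$g_\pi(x)=(1+\eta)\min\left\{\frac{\mathrm{cost}_A(\pi,x)}{\sigma(x)},\ \frac1\eta\right\}\le\frac2\eta .$$

Set

$$\eta=\frac\epsilon{20},\quad\delta'=\frac\delta{10n},\quad K=\Big\lceil\frac4\eta\Big(1+\log_2n+\ln\frac1{\delta'}\Big)\Big\rceil,\quad L=\Big\lceil\frac4{\eta^3}\ln\frac{NK}{\delta'}\Big\rceil .$$

Refine performs $K$ rounds, each consisting of three steps.

1. Process arriving examples with $\sigma$. After each example $x$, with probability $\sigma(x)/H$, observe the rest of $A$ and *keep* $x$. Continue until $L$ examples have been kept in this round.
2. Give each kept example the weight $1/\sigma(x)$, and call the offline algorithm. Let $\pi$ be its output.
3. Let $\hat g_\pi$ be the unweighted average of $g_\pi$ over the kept examples, and let $U=(1+\eta)\hat g_\pi+\eta$. If $U\le1$, replace $\sigma$ by the merge of $\pi$ and $\sigma$.

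After the last round, Refine uses $\sigma$ on all further examples. Running $\sigma$ means simulating at most $K+1$ strategies, which gives the stated running time.

### 4.2 The analysis of Refine

Fix a phase and condition on the past. For the analysis, let Refine continue on independent examples even after the phase ends. Write $\pi^*=\mathrm{OPT}_D$, $\mu^*=E_D[\mathrm{cost}_A(\pi^*,x)]$ and $\mu=E_D[\sigma(x)]$.

**Lemma 4.3.** *With probability at least $1-2\delta'$, the final procedure has $\mu\le(1+\eta)^6\alpha\mu^*$.*

*Proof.* Initially $\sigma(x)\le n\,\mathrm{cost}_A(\pi^*,x)$. This follows from (2) if $\pi^*$ stays in $A$, and from $\sigma(x)\le H$ otherwise. So initially $\mu\le n\mu^*$.

Given the history before a round, its kept examples are independent with distribution $D_\sigma(x)=\sigma(x)D(x)/\mu$. Apply Lemma A.1(2) with $b=2/\eta$ and failure probability $\delta'/(NK)$. With probability at least $1-\delta'$, in every round and for every $\pi\in\Pi$,

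$$E_{D_\sigma}[g_\pi]\le(1+\eta)\hat g_\pi+\eta .$$

The merge has expected cost at most $\mu\,E_{D_\sigma}[g_\pi]$ under $D$. On this event, therefore, each round replaces $\mu$ by at most $\mu\min(1,U)$. In particular, $\mu$ never increases.

Let $Z$ be the average of $\mathrm{cost}_A(\pi,x)/\sigma(x)$ over the kept examples, for the output $\pi$ of step 2. The corresponding average for $\pi^*$ has mean $\mu^*/\mu$. So $E[Z]\le\alpha\mu^*/\mu$, given the history before the round.

Call the round *lucky* if $Z\le(1+\eta)\alpha\mu^*/\mu$. By Markov's inequality, each round is lucky with conditional probability at least $\eta/2$. By Lemma A.1(2) with accuracy 1, with probability at least $1-\delta'$ the number of lucky rounds is at least $K\eta/4-\ln(1/\delta')\ge1+\log_2n$.

Suppose both events hold. Since $\hat g_\pi\le(1+\eta)Z$, a lucky round replaces $\mu$ by at most

$$\mu U\le(1+\eta)^3\alpha\mu^*+\eta\mu .$$

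The final value is therefore at most

$$\frac{(1+\eta)^3}{1-\eta}\alpha\mu^*+\eta^{1+\log_2n}\,n\mu^*\le(1+\eta)^5\alpha\mu^*+\eta\mu^*\le(1+\eta)^6\alpha\mu^* .\qquad\square$$

**Lemma 4.4.** *With probability at least $1-5\delta'$, the run is $((1+\eta)^8\alpha,M)$-good for $\pi^*$, where $M=O(KL+\alpha\eta^{-1}\log(1/\delta'))$.*

*Proof.* During the rounds, example $t$ is kept with probability $\sigma(x^t)/H$, and $KL$ examples are kept in all. Lemma A.1(2) with accuracy 1 gives $\sum_t\sigma(x^t)/H\le2KL+2\ln(1/\delta')$. The extra observations cost at most $KLH$. So the rounds cost $O(KLH)$, however many examples they take.

After the rounds, $\sigma$ is fixed. By Lemma A.1(1), its subsequent cost up to time $\tau$ is at most $(1+\eta)\tau\mu+(H/\eta)\ln(1/\delta')$, for all $\tau$. By Lemma A.1(2), again for all $\tau$,

$$\tau\mu^*\le(1+\eta)\sum_{t\le\tau}\mathrm{cost}_A(\pi^*,x^t)+\frac{2H}\eta\ln\frac1{\delta'} .$$

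Each of these three estimates fails with probability at most $\delta'$. Together with Lemma 4.3 they give (4). □

*Proof of Theorem 4.1.* With probability at least $1-\delta/2$, the conclusion of Lemma 4.4 holds in every phase. Lemma 3.2 then gives

$$\mathrm{paid}(s)\le(1+\eta)^9\alpha\,\mathrm{cost}(\pi^*,s)+O(\alpha n)\,\mathrm{top}_m(\pi^*,s),$$

with $m=\lceil4M/\eta\rceil$ of the stated order. We may take $M\ge\ln(2n/\delta)$.

It remains to compare $\mathrm{cost}(\pi^*,s)$ with its mean. For each $i$, apply Lemma A.1(1) to the variables $\min\{\mathrm{cost}(\pi^*,x^t),nc_i\}$ with failure probability $\delta/(2n)$.

If $T<m$, then $\mathrm{cost}(\pi^*,s)\le n\,\mathrm{top}_m(\pi^*,s)$. Otherwise let $c_i$ be the $m$th largest peak. The examples with larger peaks cost at most $n\,\mathrm{top}_m(\pi^*,s)$ in total. The others are unaffected by the cap $nc_i$. The error term of Lemma A.1 is $(nc_i/\eta)\ln(2n/\delta)\le nmc_i\le n\,\mathrm{top}_m(\pi^*,s)$. In both cases,

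$$\mathrm{cost}(\pi^*,s)\le(1+\eta)\,T\,E_D[\mathrm{cost}(\pi^*,x)]+2n\,\mathrm{top}_m(\pi^*,s).$$

Since $(1+\eta)^{10}\le1+\epsilon$, the theorem follows. □

## 5 Lower Bounds

A *$(\rho,C,m)$-learner* is one that, for every $D$ and $T$, satisfies (1) for $\pi=\mathrm{OPT}_D$ with probability at least $1/2$. We place no limit on its running time. The first bound matches Theorem 3.1.

**Theorem 5.1.** *Fix $\rho\ge1$. For all large $n$ and $n^5\le N\le\exp(2^{n/8})$, there are a clause, costs and a class of at most $N$ strategies for which every $(\rho,C,m)$-learner has $Cm=\Omega(n\log N)$.*

*Proof.* Take $k=\lceil n/2\rceil$ *data* attributes of cost 1 and $b=\lfloor n/2\rfloor$ *address* attributes of cost $1/b$. Let $f$ be the OR of the data attributes. For $h:\{0,1\}^b\to[k]$, strategy $\pi_h$ reads the address $a$, then data attribute $h(a)$, and then the other data attributes as needed. Set

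$$q=\frac1{24\rho},\qquad d=\Big\lfloor\frac{\ln N}{4\ln(1/q)}\Big\rfloor,\qquad Q=\lfloor q^2kd/e\rfloor,\qquad T=\lceil6qQ\rceil .$$

Then $d\to\infty$ as $n\to\infty$, and $Q=\Omega(n\log N)$.

We choose $h_1,\dots,h_N$ with the following property. For every set of at most $Q$ pairs $(a,i)$, at most $2q^{2d}N$ of the functions have $d$ or more of these pairs on their graphs. Independent uniform functions suffice. Indeed, one function meets a fixed set $d$ times with probability at most $\binom Qdk^{-d}\le q^{2d}$. Since $q^{2d}\ge N^{-1/2}$, the Chernoff bound shows that a fixed set violates the property with probability at most $e^{-\sqrt N/3}$. There are at most $2^{nQ}=e^{o(\sqrt N)}$ sets.

Let $\Pi=\{\pi_{h_1},\dots,\pi_{h_N}\}$. Under $D_0$ the address is uniform, and each data attribute is independently one with probability $q$. Distribution $D_j$ is the same, except that attribute $h_j(a)$ is always one. Every strategy in $\Pi$ has peak 1 and cost at least 2, and under $D_j$ the cost of $\pi_{h_j}$ is exactly 2. So under $D_j$ the learner pays at most $2\rho T+Cm$ with probability at least $1/2$.

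Run the learner on $T$ examples, and abort it if it requests more than $Q$ data attributes. A *hit* is an observation of attribute $h_j(a)$ at address $a$. Given the addresses and the learner's coins, a transcript with $l$ hits is at most $q^{-l}$ times as likely under $D_j$ as under $D_0$. If the learner finishes under $D_j$, one of three events occurs.

1. Two addresses coincide. This has probability at most $T^22^{-b}=o(1)$.
2. The addresses are distinct and there are at least $d$ hits. Cut the transcript at the $d$th hit and compare with $D_0$. By the choice of the functions, the probability, averaged over $j$, is at most $q^{-d}\cdot2q^{2d}=o(1)$.
3. The learner sees at least $T$ data attributes equal to one and has fewer than $d$ hits. This has probability at most $q^{-d}\binom QTq^T\le q^{-d}2^{-T}=o(1)$, since $T=\Omega(kd)$.

So for some $j$ the learner pays more than $Q$ with probability $1-o(1)$. Hence $Q\le2\rho T+Cm\le Q/2+2\rho+Cm$. □

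The second bound shows that the first row of Corollary 4.2 is nearly optimal.

**Theorem 5.2.** *Let $f=x_1\vee\dots\vee x_n$ with unit costs, let $\Pi$ be the plain orders, and let $1\le\rho\le n/800$. Every $(\rho,C,m)$-learner has $C\ge n/80$ and $Cm=\Omega(n^2/\rho)$.*

*Proof.* Let $1\le T\le n/(800\rho)$. Choose a uniformly random set of $10T$ indices, and let $D$ be uniform on the corresponding unit vectors. Then $\mathrm{OPT}_D$ pays at most $10T$ per example.

Condition on the earlier examples. The next index is new with probability at least $9/10$, and in that case it is uniform over at least $n/2$ indices. So the learner finds it within $n/20$ observations with probability at most $1/5$. By Markov's inequality, for some choice of the set the learner pays at least $nT/40$ with probability at least $3/5$.

It follows that $nT/40\le10\rho T^2+C\min(m,T)$, and so $C\min(m,T)\ge nT/80$. Take $T=1$ and $T=\lfloor n/(800\rho)\rfloor$. □

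## References

[1] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

[2] N. Bansal, A. Gupta, and R. Krishnaswamy. A constant factor approximation algorithm for generalized min-sum set cover. In *SODA*, 2010.

[3] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[4] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 51(6), 2005.

[5] Q. Chen and R. Al Kontar. Online learning of optimal sequential testing policies. arXiv:2509.03707, 2025.

[6] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

[7] D. Fotakis, T. Lianeas, G. Piliouras, and S. Skoulakis. Efficient online learning of optimal rankings: Dimensionality reduction via gradient descent. In *NeurIPS*, 2020.

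[8] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55(1), 1997.

[9] E. Gergatsouli and C. Tzamos. Online learning for min sum set cover and Pandora's box. In *ICML*, 2022.

[10] R. Ghuge, J. Moondra, and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

[11] T. Harada, Y. Kawase, and H. Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

[12] S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. In *STOC*, 2007.

[13] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. In *STOC*, 2005.

[14] M. Langberg and L. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

[15] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *IPL*, 47(4), 1993.

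[16] T. Sayag, S. Fine, and Y. Mansour. Combining multiple heuristics. In *STACS*, 2006.

[17] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

[18] M. Streeter, D. Golovin, and S. Smith. Combining multiple heuristics online. In *AAAI*, 2007.

## A A Chernoff bound that holds at all times

Sections 3 and 4 use the following standard bound. We call $\eta$ its accuracy.

**Lemma A.1.** *Let $Y_1,Y_2,\dots\in[0,b]$ be adapted to a filtration $(\mathcal F_t)$, let $\mu_t=E[Y_t\mid\mathcal F_{t-1}]$, and let $\eta\in(0,1]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\tau$.*

1. $\sum_{t\le\tau}Y_t\le(1+\eta)\sum_{t\le\tau}\mu_t+\frac b\eta\ln\frac1\delta$.
2. $\sum_{t\le\tau}\mu_t\le(1+\eta)\sum_{t\le\tau}Y_t+\frac{2b}\eta\ln\frac1\delta$.

*Proof.* For $z\in[0,1]$, convexity gives

$$e^{\eta z}\le1+\eta(1+\eta)z\qquad\text{and}\qquad e^{-\eta z}\le1-\frac{\eta z}{1+\eta}.\tag{5}$$

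Hence $\exp\big(\frac\eta b\sum_{t\le\tau}(Y_t-(1+\eta)\mu_t)\big)$ and $\exp\big(\frac\eta b\sum_{t\le\tau}(\frac{\mu_t}{1+\eta}-Y_t)\big)$ are nonnegative supermartingales that start at 1. By Ville's inequality, such a process ever reaches $1/\delta$ with probability at most $\delta$. Taking logarithms proves both claims. □
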